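# The Replica Formula for Non-Convex Generalized Linear Models Requires the Replicon Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica-symmetric formula is the standard description of empirical risk minimization in high dimension. It was recently proved for non-convex generalized linear models that satisfy a stability inequality, the replicon condition. Statistical physics predicts that this condition is also necessary. We prove the prediction for Gaussian data with a planted teacher, and for losses and separable penalties that may be non-convex and discontinuous. An unstable solution of the replica equations describes no weight vector at all. If every optimal solution is unstable, the minimum risk exceeds the formula by a positive constant. We also weaken the known sufficient condition so that it matches the necessary one. As applications, the formula fails for ridge-regularized best-subset regression and for zero-one loss minimization, and we determine which extremal distributions occur as projections of a Gaussian point cloud.

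## 1. Introduction

The replica-symmetric (RS) formula reduces a learning problem with proportionally many samples and parameters to a few scalar equations. Their solution predicts the minimum risk and the empirical distributions of the fitted weights and fitted values. For convex losses and penalties these predictions are theorems (Bayati and Montanari, 2011; Thrampoulidis et al., 2018).

Without convexity, the formula is expected to hold only when its solution passes the stability test of de Almeida and Thouless (1978), known as the *replicon condition*. Vilucchio et al. (2025) proved that the strict condition, together with Lipschitz proximal maps, is sufficient in generalized linear models. They describe their hypotheses as the ones conjectured to be necessary, and leave the unstable regime outside their scope.

This paper proves necessity. We first fix the empirical distributions of the weights and fitted values, so that only their arrangement remains to be chosen. If a suitable arrangement existed, an auxiliary objective would have a critical point with prescribed statistics. Instability makes the expected number of such critical points exponentially small.

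Our results are the following.

1. We characterize the attainable distributions on the boundary of the region allowed by Gordon's inequality. Every RS solution lies on this boundary.
2. We prove that the RS value is exact only if some optimal solution is stable. For continuous objectives with regular, at most quadratic growth, this is also sufficient, even at equality and with non-Lipschitz proximal maps.
3. We apply the criterion to sparse regression, the zero-one loss and projection pursuit.

### 1.1. Why a converse is needed

Several basic estimators have proximal maps with jumps. Replica formulas have been derived for them, including $\ell_0$-penalized regression (Rangan et al., 2012) and minimization of the number of classification errors (Gardner and Derrida, 1988). Physics calculations indicate that replica symmetry breaks in these problems (Bouten, 1994; Bereyhi et al., 2019). A sufficient condition cannot decide whether these formulas are wrong or only unproved. Section 4 shows that they are wrong in the settings stated there.

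### 1.2. Related works

The closest work is Vilucchio et al. (2025), which matches a lower bound from Gordon's inequality with an upper bound from approximate message passing. Our sufficiency proof follows that strategy and the convergence argument of Bolthausen (2014). The main new result is the converse.

For the Sherrington–Kirkpatrick model, Toninelli (2002) deduced necessity from Guerra's bound with broken replica symmetry. For perceptrons, Stojnic (2013) improved the RS bound at certain negative margins. Recent work studies perceptron free energies beyond replica symmetry (OpenAI, 2026; Chen and Mourrat, 2026). The first of these gives a variational formula for spherical weights and bounded continuous potentials at positive temperature. We work at zero temperature with a teacher and a general penalty, and use no such formula.

Montanari and Zhou (2022) formulated risk minimization in terms of attainable distributions of projections. They found the Wasserstein radius of the attainable set and obstructions based on entropy and information dimension. Montanari and Zhou (2024) constructed attainable distributions by message passing. Corollary 4.3 decides attainability for every distribution at the extremal radius.

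Kac–Rice counts have been applied to empirical risks (Maillard et al., 2020; Asgari et al., 2025) and to the TAP free energy (Fan et al., 2021). The idea that instability changes the branch of a resolvent equation goes back to Plefka (1982). We locate near-minimizers by applying Gordon's inequality to exceptional sets, as in Miolane and Montanari (2021).

### 1.3. Outline

Section 2 states the results and Section 3 proves them. Section 4 gives examples, Section 5 discusses limitations, and Section 6 concludes.

## 2. Notations and main results

Let $n/d\to\alpha\in(0,\infty)$. In both $\mathbb R^d$ and $\mathbb R^n$ we write $\langle x,x'\rangle=d^{-1}\sum_i x_ix_i'$ and $|x|^2=\langle x,x\rangle$. The letters $H,Z$ denote standard Gaussians, independent of each other and of the data, and $\phi$ is their density. "W.h.p." means with probability tending to one.

### 2.1. The learning model

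The matrix $X\in\mathbb R^{n\times d}$ has independent standard Gaussian entries. The teacher $b\in\mathbb R^d$ is independent of $X$, and its entries are independent copies of $B$, with $\mathbb EB^2=1$. Put $s=Xb/\|b\|_2$, and draw real labels $y_\mu\sim P_{\rm out}(\cdot\mid s_\mu)$ independently. Let $(S,Y)$ have the law of $(s_\mu,y_\mu)$.

For a nonempty closed interval $I\subset[0,\infty)$, the minimum risk is

$$\mathcal R_d^*=\min_{|w|^2\in I}\ \frac1d\sum_{\mu=1}^n\ell(y_\mu,u_\mu)+\frac1d\sum_{i=1}^d r(w_i),\qquad u=\frac{Xw}{\sqrt d}.$$

We assume that $\ell$ and $r$ are real-valued, lower semicontinuous and bounded below. We also assume that $\ell(y,u)\le C(1+|y|+|u|)^k$ and $\mathbb E|Y|^k<\infty$ for some $k$. Put $r_\infty=\liminf_{|w|\to\infty}r(w)/w^2$. If $I$ is unbounded, we require $r_\infty>0$. Throughout, $0\cdot\infty=0$.

### 2.2. Profiles and their stability

**Definition 2.1.** A *profile* consists of a law of $(B,W)$, a law of $(S,Y,U)$ with $\mathbb EU^2<\infty$, and a number $q\ge\mathbb EW^2$. The *empirical profile* of $w$ consists of the empirical laws of $(b_i,w_i)$ and $(s_\mu,y_\mu,u_\mu)$, and the number $|w|^2$.

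We allow $q>\mathbb EW^2$ because a few large weights can carry part of the norm. Laws are compared in the bounded Lipschitz metric.

A profile is *attainable* if, for every $\delta>0$, w.h.p. some $w$ has empirical profile within $\delta$ of it. It is *forbidden* if, for some $\delta>0$, w.h.p. no $w$ does.

Set $m=\mathbb E[BW]$ and $\sigma=(q-m^2)^{1/2}$. Using conditional quantile functions, represent the two laws as

$$W=mB+T(B,H),\qquad U=mS+\sigma Z+f(S,Y,Z),$$

where $T$ and $\sigma Z+f$ are nondecreasing in their Gaussian arguments. Define

$$\rho=\mathbb E[HT],\qquad \tau=(\alpha\,\mathbb Ef^2)^{1/2}.$$

A prime denotes the almost-everywhere derivative in the Gaussian argument. Put $D(T)=\mathbb E(T')^2$ if $T$ is almost surely locally absolutely continuous in that argument, and $D(T)=\infty$ otherwise. Define $D(f)$ in the same way.

**Definition 2.2.** A profile is *admissible* if $\tau\le\rho$, and *critical* if $\tau=\rho$. A critical profile is *stable* if

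$$\alpha\,D(T)\,D(f)\le\rho^2\sigma^2. \tag{1}$$

### 2.3. The replica formula and main theorems

An *RS solution* is a profile generated, for some $\chi,\gamma>0$ and $\hat m,\eta\in\mathbb R$, by

$$
\begin{gathered}
U\in\arg\min_u\Big\{\ell(Y,u)+\frac{(u-mS-\sigma Z)^2}{2\chi}\Big\},\qquad
W\in\arg\min_w\Big\{r(w)+\frac\eta2w^2-(\hat mB+\gamma H)w\Big\},\\
\chi\gamma=\mathbb E[HW],\qquad \chi^2\gamma^2=\alpha\,\mathbb E(U-mS-\sigma Z)^2.
\end{gathered}\tag{2}
$$

The usual replica system has two further equations for $\hat m$ and $\eta$. We recover them in Section 3.6.

The minimizers in (2) are monotone in $Z$ and $H$, so every RS solution is critical. Write $W=f_{\rm in}(\hat mB+\gamma H)$ and $f=\chi f_{\rm out}(Y,mS+\sigma Z)$. For absolutely continuous maps, (1) is then the replicon condition

$$\alpha\,\mathbb E(f_{\rm in}')^2\;\mathbb E(f_{\rm out}')^2\le1.$$

Our first theorem does not involve the loss or the penalty.

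**Theorem 2.1 (Attainable profiles).**

1. *Every non-admissible profile is forbidden.*
2. *Every stable critical profile is attainable. One can also require $|u|^2$ to be within $\delta$ of $\alpha\mathbb EU^2$.*
3. *Every unstable critical profile is forbidden.*

Thus an unstable RS solution describes no estimator, even one that knows the teacher.

The risk of a profile is

$$\mathcal J=\alpha\,\mathbb E\ell(Y,U)+\mathbb Er(W)+r_\infty(q-\mathbb EW^2).$$

Let $\mathcal R_{\rm RS}$ be its infimum over admissible profiles with $q\in I$, and $\mathcal R_0$ its infimum over all profiles with $q\in I$. The condition $\mathcal R_{\rm RS}>\mathcal R_0$ excludes the case where the loss and the penalty are predicted to reach their separate minima simultaneously.

**Theorem 2.2 (Validity of the replica formula).** *Suppose $\mathcal R_{\rm RS}>\mathcal R_0$.*

1. *The infimum $\mathcal R_{\rm RS}$ is attained. Every minimizer is critical, and every minimizer with $\rho>0$ is an RS solution.*
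2. *If every minimizer is unstable, there is $\varepsilon>0$ such that $\mathcal R_d^*\ge\mathcal R_{\rm RS}+\varepsilon$ w.h.p.*
3. *Suppose also that $\ell,r$ are continuous, $k=2$, and $r(w)/w^2\to r_\infty<\infty$. Then $\mathcal R_d^*\to\mathcal R_{\rm RS}$ in probability if and only if some minimizer is stable.*

By part 1, $\mathcal R_{\rm RS}$ is the least risk predicted by an RS solution, once the degenerate profiles with $\rho=\tau=0$ are included.

### 2.4. Proof ideas

The main task is part 3 of Theorem 2.1, which has three steps.

1. Build an objective from the convex potentials of the two quantile maps, and replace a small part of the random matrix by independent external fields.
2. Show that, unless the profile is forbidden, this objective has a critical point with RS statistics with probability at least $1/2-o(1)$.
3. Bound that probability by the area formula, as an integral of a Gaussian density times a determinant.

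The determinant is governed by a scalar equation. For absolutely continuous maps this equation has the root $t=0$, at which all exponential factors cancel. Under instability the relevant root is positive, and the total exponent is strictly negative.

## 3. Sharpness of the replicon condition

### 3.1. Standard tools

Let $A\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1/d)$ entries, so that $\|A\|\le C$ with probability at least $1-e^{-cd}$. Vectors $g_0,g_1,g_1'\in\mathbb R^n$ and $g_2,g_2'\in\mathbb R^d$ are independent standard Gaussians.

**Gordon's inequality** (Gordon, 1985; Thrampoulidis et al., 2015). If $(w,v)$ and $\lambda$ range over compact sets and $\psi$ is continuous, then

$$\mathbb P\Big(\min_{w,v}\max_\lambda\{\psi(w,v,\lambda)-\langle\lambda,Aw\rangle\}<c\Big)\le2\,\mathbb P\Big(\min_{w,v}\max_\lambda\{\psi-|w|\langle g_1',\lambda\rangle-|\lambda|\langle g_2',w\rangle\}\le c\Big).$$

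The extra variable $v$ enters neither Gaussian process, so it does not affect the comparison.

**State evolution** (Bayati and Montanari, 2011; Berthier et al., 2020). Let $(\xi_i)$ and $(\zeta_\mu)$ be i.i.d. sequences independent of $A$. Let $\mathsf t(\xi,h)$ and $\mathsf f(\zeta,z)$ be bounded Lipschitz functions, applied coordinatewise. Start from $w^0=\mathbf 1$ and $z^0=Aw^0$, and iterate

$$h^{j+1}=A^\top\mathsf f(z^j)-\alpha\,\mathbb E[\mathsf f'(Z^j)]\,w^j,\quad w^{j+1}=\mathsf t(h^{j+1}),\quad z^{j+1}=Aw^{j+1}-\mathbb E[\mathsf t'(H^{j+1})]\,\mathsf f(z^j).$$

Here $(H^j)$ and $(Z^j)$ are centered Gaussian sequences with positive variances, independent of $\xi,\zeta$. With $W^0=1$ and $W^j=\mathsf t(H^j)$, their covariances are

$$\mathbb EZ^iZ^j=\mathbb EW^iW^j,\qquad \mathbb EH^{i+1}H^{j+1}=\alpha\,\mathbb E\,\mathsf f(Z^i)\mathsf f(Z^j).$$

For fixed $j$, the empirical laws of $(\xi,h^1,\dots,h^j)$ and $(\zeta,z^0,\dots,z^j)$ converge in probability to these laws, as do the second moments of the iterates.

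We also use Gaussian concentration and isoperimetry, the area formula for locally Lipschitz maps, and the theorems of Lusin and Scorza-Dragoni.

### 3.2. Remove the teacher

Let $\Pi$ be the projection orthogonal to $b$. We can realize the data as

$$Xw/\sqrt d=A\Pi w+s\,\langle b,w\rangle/|b|,$$

with $A$ independent of $(b,s,y)$. The squares of the $b_i$ are uniformly integrable, so $\langle b,w\rangle/|b|\to m$ whenever the empirical profile converges. Subtracting the teacher component, and conversely adding it back, reduces Theorem 2.1 to the following model.

**Reduced model.** The side information consists of independent i.i.d. sequences of random vectors $(\xi_i)$ and $(\zeta_\mu)$, independent of $A$. The maps $T(\xi,H)$ and $F(\zeta,Z)=\sigma Z+f(\zeta,Z)$ are square integrable and nondecreasing in their Gaussian arguments. Moreover,

$$q_0:=\mathbb ET^2\le\sigma^2.$$

Call $(w,u)$ *$\delta$-close* if the empirical laws of $(\xi_i,w_i)$ and $(\zeta_\mu,u_\mu)$ are within $\delta$ of the laws of $(\xi,T)$ and $(\zeta,F)$. We ask for $w$ such that $(w,Aw)$ is $\delta$-close and $\big||w|^2-\sigma^2\big|\le\delta$.

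We prove Theorem 2.1 in this model. The original case is $\xi=B$ and $\zeta=(S,Y)$.

### 3.3. Proof of Theorem 2.1, parts 1 and 2

**Lemma 3.1.** *Fix $\sigma_0\in[0,\sigma]$ and $\delta>0$. There is $\delta'>0$ for which the following holds w.h.p. If $u=Aw+\sigma_0g_0$, the pair $(w,u)$ is $\delta'$-close, and $\big||w|^2+\sigma_0^2-\sigma^2\big|\le\delta'$, then*

$$\tau^2+|u|^2-\alpha\mathbb EF^2<\rho^2+\delta.$$

*Proof.* Apply Gordon's inequality to the bounded pairs that satisfy the closeness conditions and violate the conclusion. Take $|\lambda|=1$ and $\psi=\langle\lambda,u-\sigma_0g_0\rangle$. The auxiliary objective is $|u-z|-\langle g_2',w\rangle$, where $z=\sigma_0g_0+|w|g_1'$.

Consider a sequence of such pairs with $\delta'\to0$. Pass to a subsequence on which the empirical laws of $(\xi,g_2',w)$ and $(\zeta,z,u)$ converge. The Gaussian coordinates have uniformly integrable squares, so the inner products converge to the corresponding expectations. Monotone couplings maximize these expectations. Hence

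$$\limsup\langle g_2',w\rangle\le\rho,\qquad \limsup\langle z,u\rangle\le\alpha\sigma\,\mathbb E[ZF].$$

It follows that $|u-z|^2\ge\rho^2+\delta-o(1)$. For small $\delta'$, the auxiliary minimum is therefore at least a positive constant w.h.p. ∎

**Part 1.** Weak convergence gives $\liminf|u|^2\ge\alpha\mathbb EF^2$. Lemma 3.1 with $\sigma_0=0$ thus forbids $\tau>\rho$.

**Part 2.** The case $\sigma=0$ is trivial, so rescale to $\sigma=1$. First suppose $\rho>0$.

Choose bounded Lipschitz approximations $T_\varepsilon\to T$ and $f_\varepsilon\to f$ in $L^2$, with

$$\mathbb ET_\varepsilon^2\le1,\qquad \limsup_{\varepsilon\to0}D(T_\varepsilon)D(f_\varepsilon)\le D(T)D(f).$$

If both energies are finite, this follows from density in the Gaussian Sobolev space. Otherwise stability forces $D(f)=0$, because $D(T)\ge\rho^2>0$, and we take $f_\varepsilon$ independent of $Z$.

Put $\tau_\varepsilon^2=\alpha\mathbb Ef_\varepsilon^2$ and fix $\theta\in(0,1)$. Add two independent variables to the side information: a standard Gaussian $G$, and a bounded symmetric variable $E$ with $\mathbb P(E\ne0)\le\varepsilon$ and $\mathbb EE^2=1-\mathbb ET_\varepsilon^2$. Run the iteration with

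$$\mathsf f=f_\varepsilon,\qquad \mathsf t(h)=T_\varepsilon\big(\xi,\sqrt\theta\,h/\tau_\varepsilon+\sqrt{1-\theta}\,G\big)+E.$$

Every $Z^j$ has variance $1$, and every $H^j$ has variance $\tau_\varepsilon^2$.

For jointly Gaussian standard variables, $\mathbb E(g(Z_1)-g(Z_2))^2\le D(g)\,\mathbb E(Z_1-Z_2)^2$. This follows from the Hermite expansion and $1-x^j\le j(1-x)$ on $[-1,1]$. Applying it twice gives

$$\mathbb E(Z^{j+1}-Z^j)^2\le\frac{\theta\alpha D(T_\varepsilon)D(f_\varepsilon)}{\tau_\varepsilon^2}\,\mathbb E(Z^j-Z^{j-1})^2.$$

The factor is below one for small $\varepsilon$. Moreover,

$$Aw^{j+1}=z^{j+1}+\frac{\sqrt\theta\,\mathbb E[HT_\varepsilon]}{\tau_\varepsilon}\,f_\varepsilon(\zeta,z^j).$$

Letting $d\to\infty$, $j\to\infty$, $\varepsilon\to0$ and $\theta\to1$, in this order, gives the required laws and second moments.

If $\rho=\tau=0$, then $T$ depends only on $\xi$ and $f=0$. In that case take $w_i=T(\xi_i)+E_i$, with $\mathbb EE^2=1-q_0$. ∎

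### 3.4. Estimates for counting critical points

Fix an unstable critical profile. Then $\rho>0$ and $D(f)>0$, and we rescale to $\sigma=1$. Choose $\theta\in(0,1)$ such that

$$\theta^2\alpha D(T)D(f)>\rho^2.\tag{3}$$

Set

$$N_1=1-\theta q_0,\qquad N_2=1-\theta,\qquad k_0=\alpha\,\mathbb E[Zf]/\rho.$$

Let $\phi_*$ be the centered Gaussian density with covariance $\mathbf N=\operatorname{diag}(N_1I_n,N_2I_d)$, and let $\phi_v$ be the density of $\mathcal N(0,v^2I)$.

We condition on the side information. Only countably many laws of large numbers are used below, so they hold for almost every realization.

**Lemma 3.2 (Density).** *Let $w,h,v_2\in\mathbb R^d$ and $\lambda,z,v_1\in\mathbb R^n$ be deterministic sequences, bounded in $|\cdot|$, such that*

$$
\begin{gathered}
N_1+\theta|w|^2\to\sigma_1^2,\quad N_2+\theta|\lambda|^2\to\sigma_2^2,\quad \langle h,w\rangle\to\sigma_2^2a,\quad\langle z,\lambda\rangle\to\sigma_1^2k,\\
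|v_1-z-\theta a\lambda|\to0,\qquad |v_2-h-\theta kw|\to0.
\end{gathered}
$$

*Then*

$$\mathbb E\,\phi_*\big(v_1-\sqrt\theta Aw,\ v_2-\sqrt\theta A^\top\lambda\big)=\phi_{\sigma_1}(z)\,\phi_{\sigma_2}(h)\,e^{-\theta akd+o(d)}.$$

*Proof.* The left side is the density at $(v_1,v_2)$ of a centered Gaussian with covariance

$$\Gamma=\begin{pmatrix}(N_1+\theta|w|^2)I&\theta\lambda w^\top/d\\ \theta w\lambda^\top/d&(N_2+\theta|\lambda|^2)I\end{pmatrix}\succeq\mathbf N.$$

Its log-determinant is $n\log\sigma_1^2+d\log\sigma_2^2+o(d)$. The hypotheses give $\Gamma(z/\sigma_1^2,h/\sigma_2^2)=(v_1,v_2)+o(1)$ in $|\cdot|$. The quadratic form of $\Gamma^{-1}$ at $(v_1,v_2)$, divided by $d$, is therefore

$$|z|^2/\sigma_1^2+|h|^2/\sigma_2^2+2\theta ak+o(1).\qquad∎$$

Define $\hat T(\xi,h)=\int_0^hT(\xi,x)\,dx$ and $\hat F(\zeta,z)=\int_0^zF(\zeta,x)\,dx$. Let $V(\xi,\cdot)$ and $\Psi(\zeta,\cdot)$ be their Legendre transforms. Both are nonnegative. We often omit the side information from the notation.

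Following Minty (1962), parametrize the graphs of their subdifferentials by

$$p=(\mathrm{id}+\partial V)^{-1},\qquad\tilde p=(\mathrm{id}+\partial\Psi)^{-1}.$$

These maps are nondecreasing and 1-Lipschitz, even when $T$ or $F$ jumps. We have $h\in\partial V(w)$ exactly when $w=p(w+h)$.

**Lemma 3.3 (Volume).** *The measure $\mathfrak m(dx)=\prod_i\phi(x_i-p(\xi_i,x_i))\,dx$ has mass at most $e^{Cd}$. Suppose the empirical law of $(\xi_i,p(\xi_i,x_i))$ converges to that of $(\xi,T)$, uniformly on Borel sets $\mathcal X_d$. Then there are subsets $\mathcal X_d'$ on which the empirical law of $p'(\xi_i,x_i)$ converges uniformly to that of $T'/(1+T')$, and*

$$d^{-1}\log\mathfrak m(\mathcal X_d\setminus\mathcal X_d')\to-\infty,\qquad \mathfrak m(\mathcal X_d')\le e^{d\,\mathbb E\log(1+T')+o(d)}.$$

*The same holds for $F,\tilde p,n$ in place of $T,p,d$.*

*Proof.* Put $h(x)=x-p(x)$. The measure $\mathfrak m_\xi(dx)=\phi(h(x))\,dx$ has mass $1+\int\phi\,dT=1+\rho_\xi$, where $\rho_\xi=\mathbb E[HT\mid\xi]$. Since $\mathbb E\rho_\xi=\rho$, the mass bound follows.

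Given $\xi$, the variable $H+T$ has distribution function $\mathbb P(H\le h(x))$. Its law is thus $(1-p')\mathfrak m_\xi$. Differentiating $p(H+T)=T$ gives $p'(H+T)=T'/(1+T')$ almost surely.

The derivative $p'$ vanishes inside each nontrivial level set of $p$, and $p$ is injective off those sets. Hence $p'(\xi,x)=\vartheta(\xi,p(\xi,x))$ almost everywhere, for a Borel function $\vartheta$. By Lusin's theorem there is a continuous $\vartheta_\varepsilon$ with values in $[0,1]$ such that

$$\mathbb E\,\mathfrak m_\xi(E_\xi)\le\varepsilon,\qquad E_\xi=\{x:\vartheta_\varepsilon(\xi,p(x))\ne p'(x)\}.$$

On $\mathcal X_d$, the empirical law of $\vartheta_\varepsilon(\xi_i,p(x_i))$ converges to a law within total variation $\varepsilon$ of that of $T'/(1+T')$. By Markov's inequality, the set of $x$ with at least $\delta d$ coordinates in $E_{\xi_i}$ has $\mathfrak m$-measure at most

$$\varepsilon^{\delta d}\prod_i\big(1+\rho_{\xi_i}+\mathfrak m_{\xi_i}(E_{\xi_i})/\varepsilon\big)\le\varepsilon^{\delta d}e^{(\rho+1+o(1))d}.$$

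For each $\delta$, the number $\varepsilon$ can be arbitrarily small. A diagonal choice gives $\mathcal X_d'$ and the first estimate.

Finally, $\int(1-p'+\varepsilon)\,d\mathfrak m_\xi=1+\varepsilon(1+\rho_\xi)$. Consequently,

$$d^{-1}\log\mathfrak m(\mathcal X_d')\le\varepsilon(1+\rho)-\mathbb E\log\Big(\frac1{1+T'}+\varepsilon\Big)+o(1).$$

Let $\varepsilon\to0$. ∎

The next lemma is where instability is used. For $t>0$, define

$$a=\mathbb E\frac{T'}{1+tT'},\qquad \beta=\theta\Big(1-\frac a\rho\Big),\qquad k=\frac\alpha\rho\,\mathbb E\frac{f'}{1+\beta f'},$$

$$a_j=\mathbb E\Big(\frac{T'}{1+tT'}\Big)^j,\qquad k_2=\frac\alpha{\rho^2}\,\mathbb E\Big(\frac{f'}{1+\beta f'}\Big)^2,$$

$$\Sigma(t)=\mathbb E\log(1+tT')-ta+\alpha\big(\mathbb E\log(1+\beta f')-\beta\,\mathbb E[Zf]\big).$$

Integration by parts for monotone functions gives

$$\mathbb ET'\le\rho,\qquad\mathbb Ef'\le\mathbb E[Zf].\tag{4}$$

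Each is an equality exactly when the corresponding map is absolutely continuous. In particular $0<\beta\le\theta$. Since $f'\ge-1$, all the quantities above are finite.

**Lemma 3.4 (A negative exponent).** *There is $t>0$ such that*

$$t+\theta k=\theta k_0,\qquad\theta^2a_2k_2<1,\qquad\Sigma(t)<0.$$

*Proof.* Put $\Upsilon(t)=t+\theta(k-k_0)$. Since $da/dt=-a_2$, differentiation gives

$$\Upsilon'=1-\theta^2a_2k_2,\qquad\Sigma'=a_2\Upsilon.\tag{5}$$

The function $\Upsilon$ is convex. Indeed, for fixed $x\ge-1$,

$$\frac{d^2}{dt^2}\frac{x}{1+\beta x}=\frac{2\theta x^2}{\rho(1+\beta x)^3}\Big((1+\beta x)a_3+\frac{\theta x}\rho a_2^2\Big).$$

This is nonnegative for $x\ge0$. For $x<0$, use $1+\beta x\ge\theta|x|a/\rho$ and $aa_3\ge a_2^2$. Also $\Upsilon(t)\to\infty$, because $k$ is bounded below.

We next check that $\Upsilon$ is negative for all small $t$.

- If both maps are absolutely continuous, then $\Upsilon(0+)=0$. By (3), (5) and Fatou's lemma, $\Upsilon'(0+)<0$.
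- If $f$ is not absolutely continuous, then $k\le\alpha\mathbb Ef'/\rho<k_0$, so $\Upsilon(0+)<0$.
- If $f$ is absolutely continuous and $T$ is not, then $\beta(0+)>0$ and $f'\not\equiv0$. Again $k(0+)<k_0$.

Convexity now gives a root $t>0$ with $\Upsilon<0$ on $(0,t)$ and $\Upsilon'(t)>0$.

By (4) and $\log(1+x)\le x$, we have $\Sigma(0+)\le0$. If $T'\not\equiv0$, then $a_2>0$, and (5) gives $\Sigma(t)<0$. If $T'\equiv0$, then

$$\Sigma(t)=\alpha\big(\mathbb E\log(1+\theta f')-\theta\,\mathbb E[Zf]\big).$$

This is negative, because $D(f)>0$ means that $f'\not\equiv0$ or the second inequality in (4) is strict. ∎

Fix this $t$. For diagonal matrices $P,\tilde P$ with entries in $[0,1]$, define the linear map

$$J(\tilde x,x)=\big(z+\theta\rho\lambda-\sqrt\theta Aw,\ \ h+\theta k_0w-\sqrt\theta A^\top\lambda\big),\tag{6}$$

where $w=Px$, $h=(I-P)x$, $z=(I-\tilde P)\tilde x$ and $\lambda=(2\tilde P-I)\tilde x/\rho$. For $\kappa>0$, put

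$$\operatorname{Det}_\kappa J=(\det\mathbf N)^{1/2}\det(J^\top\mathbf N^{-1}J+\kappa^2I)^{1/2}\ \ge\ |\det J|.$$

Its logarithm is a sum of Lipschitz functions of the singular values of $\mathbf N^{-1/2}J$, up to a constant. It is therefore $C_\kappa$-Lipschitz in the nuclear norm.

**Lemma 3.5 (Determinant).** *Suppose $P,\tilde P$ are deterministic, and their empirical laws converge to those of $T'/(1+T')$ and $F'/(1+F')$. Set*

$$\Delta=\theta ak+\mathbb E\log\frac{1+tT'}{1+T'}+\alpha\,\mathbb E\log\frac{1+\beta f'}{1+F'}.$$

*There is $C$, independent of $\kappa$, such that for large $d$,*

$$\mathbb P\big(\log\operatorname{Det}_\kappa J>d(\Delta+C\kappa^2)\big)\le e^{-c_\kappa d^2}.$$

*Proof.* As a function of the standard Gaussian matrix $\sqrt dA$, the variable $\log\operatorname{Det}_\kappa J$ is Lipschitz in the Frobenius norm, with a constant independent of $d$. It is thus sub-Gaussian with bounded variance proxy. In particular,

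$$\mathbb E\log\operatorname{Det}_\kappa J\le-\log\mathbb E(\operatorname{Det}_\kappa J)^{-1}+O_\kappa(1).$$

It suffices to bound from below the Gaussian integral

$$\mathbb E(\operatorname{Det}_\kappa J)^{-1}=\int\mathbb E\phi_*(Jv)\,e^{-\kappa^2\|v\|_2^2/2}\,dv.$$

Change variables from $v=(\tilde x,x)$ to

$$z^*=z+\beta\rho\lambda=\big((1-\beta)(I-\tilde P)+\beta\tilde P\big)\tilde x,\qquad h^*=h+tw=(I-P+tP)x.$$

Both diagonal factors are bounded above and away from zero. By the definition of $\beta$ and Lemma 3.4,

$$z+\theta\rho\lambda=z^*+\theta a\lambda,\qquad h+\theta k_0w=h^*+\theta kw.$$

Since $\theta^2a_2k_2<1$, the system

$$\sigma_1^2=N_1+\theta a_2\sigma_2^2,\qquad\sigma_2^2=N_2+\theta k_2\sigma_1^2$$

has a positive solution. Under the density $\phi_{\sigma_1}(z^*)\phi_{\sigma_2}(h^*)$, the law of large numbers gives

$$|w|^2\to a_2\sigma_2^2,\quad|\lambda|^2\to k_2\sigma_1^2,\quad\langle h^*,w\rangle\to a\sigma_2^2,\quad\langle z^*,\lambda\rangle\to k\sigma_1^2,$$

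and $\|v\|_2^2\le Cd$ w.h.p. Restrict the integral to a set of probability $1-o(1)$ on which these relations hold uniformly, and apply Lemma 3.2. Including the Jacobian of the change of variables, the integral is at least $\exp(-d(\Delta+C\kappa^2/2+o(1)))$. Concentration completes the proof. ∎

### 3.5. Proof of Theorem 2.1, part 3

We show that the profile is forbidden conditionally on almost every realization of the side information. For a fixed tolerance, this property is invariant under finite permutations of the sequence $(\xi_i,\zeta_i)$. The Hewitt–Savage law then gives a deterministic tolerance, and dominated convergence gives the unconditional statement.

Suppose the profile is not forbidden for a typical realization. Along a subsequence, with probability at least $1/d$, there is then $v$ such that $(v,Av)$ is $o(1)$-close and $|v|^2=1+o(1)$. We work along this subsequence.

**a) Remove the large coordinates.** Let $K_d\to\infty$ slowly. Write $v=w+v^{\rm sp}$, where $v^{\rm sp}$ contains the entries larger than $K_d$ in absolute value. Then $|w|^2\to q_0$, and $v^{\rm sp}$ has at most $2d/K_d^2$ nonzero entries.

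There are $e^{o(d)}$ choices of its support and of a point in a $1/K_d$-net on that support. Hence one fixed choice succeeds with probability $e^{-o(d)}$. For this choice, $Av^{\rm sp}$ is Gaussian and independent of the columns used by $w$. Resampling the columns on its support shows that the following event has probability $e^{-o(d)}$:

$$\exists w:\quad |w|^2=q_0+o(1),\qquad (w,u)\text{ is }o(1)\text{-close},\qquad u=Aw+\sqrt{1-q_0}\,g_0.\tag{7}$$

By isoperimetry, an $o(\sqrt d)$ enlargement of this event in the variables $(\sqrt dA,g_0)$ has probability $1-o(1)$. Such an enlargement changes $u$ by $o(1)$ in $|\cdot|$. Thus (7) holds w.h.p. with larger $o(1)$ tolerances. Since $\tau=\rho$, Lemma 3.1 also gives $|u|^2\to\alpha\mathbb EF^2$.

**b) Build an objective.** Write $\bar V(w)=d^{-1}\sum_iV(\xi_i,w_i)$ and $\bar\Psi(u)=d^{-1}\sum_\mu\Psi(\zeta_\mu,u_\mu)$. We can move the pair in (7) by $o(1)$ so that

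$$\bar V(w)\le\mathbb EV(\xi,T)+o(1),\qquad\bar\Psi(u)\le\alpha\,\mathbb E\Psi(\zeta,F)+o(1).\tag{8}$$

To see this, put $V_j(\xi,w)=\min_{w'}\{V(\xi,w')+j(w-w')^2\}$. This function is continuous in $w$ and lies between $0$ and $j(w-T(\xi,0))^2$. By the Scorza-Dragoni theorem, it is jointly continuous after deleting a set of $\xi$ of arbitrarily small probability. Uniform integrability gives

$$\bar V_j(w)\to\mathbb EV_j(\xi,T)\le\mathbb EV(\xi,T).$$

The minimizing $w'$ satisfies $\bar V(w')+j|w-w'|^2=\bar V_j(w)$. Letting $j\to\infty$ slowly proves the first bound in (8). The second is identical.

For $0<v<2$, define

$$\Lambda(v)=\alpha v-2\alpha\,\mathbb E\hat F(\zeta,\sqrt vZ).$$

This function is finite and smooth, by $F\in L^2$, Cauchy–Schwarz and differentiation of the Gaussian density. It satisfies $\Lambda'(1)=-\rho k_0$.

Fix a smooth $\omega:\mathbb R\to\mathbb R$ with $\omega'>0$ and $\omega(x)\le\sqrt x$ for $x\ge0$, with equality exactly at $x=\rho^2$. Then $\omega'(\rho^2)=1/(2\rho)$. Put

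$$Q(w,u)=|u|^2-2\bar\Psi(u)+\Lambda(N_1+\theta|w|^2),$$

$$K(w,u)=\bar V(w)+\mathbb E\hat T(\xi,H)-\omega(Q(w,u))+(|w|^2-q_0)^2.$$

We use these functions on the compact set

$$\mathcal D=\{|w|^2\le q_0+\tfrac12,\ \ |u|\le C_0,\ \ \bar V(w)\le C_0,\ \ \bar\Psi(u)\le C_0\},$$

where $C_0$ is large. They are continuous there, since a closed convex function on $\mathbb R$ is continuous on its domain.

Fenchel's identity and (8) give $\bar V+\mathbb E\hat T\le\rho+o(1)$ and $Q\ge\rho^2-o(1)$. Hence $K\le o(1)$ at the modified pair.

**c) Introduce external fields.** Write the matrix in (7) as $\sqrt\theta A+\sqrt{1-\theta}A'$, with independent copies $A,A'$. Apply Gordon's inequality to $A'$, over $|\lambda|=1$ and the pairs in $\mathcal D$ with $|w|^2=q_0+o(1)$.

The two Gaussian vectors in $\mathbb R^n$ combine into one of variance $1-q_0+(1-\theta)q_0=N_1$, up to $o(1)$. Therefore, with probability at least $1/2-o(1)$,

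$$\min_{\mathcal D}L\le o(1),\qquad L=|e|-\sqrt{N_2}\langle g_2,w\rangle+K,\qquad e=u-\sqrt\theta Aw-\sqrt{N_1}g_1.\tag{9}$$

**d) Identify the near-minimizers.** Put $\lambda=e/((1-\theta)\rho)$. We claim that w.h.p. all pairs in $\mathcal D$ with $L\le o(1)$ are $o(1)$-close and satisfy, uniformly,

$$
\begin{gathered}
|w|^2\to q_0,\quad|u|^2\to\alpha\mathbb EF^2,\quad\bar V\to\mathbb EV(\xi,T),\quad\bar\Psi\to\alpha\mathbb E\Psi(\zeta,F),\\
|\lambda|\to1,\quad\langle u,\lambda\rangle\to\rho+k_0,\quad\langle g_1,\lambda\rangle\to\sqrt{N_1}k_0,\quad\langle g_2,w\rangle\to\sqrt{N_2}\rho.
\end{gathered}\tag{10}
$$

Condition on $g_1,g_2$. Treat $e$ as a separate bounded variable, and consider the triples $(w,u,e)$ that violate one of these conclusions by at least a fixed $\delta$. Add to $L$ the term

$$\max_{|\lambda'|\le2}\langle\lambda',u-e-\sqrt\theta Aw-\sqrt{N_1}g_1\rangle,$$

which vanishes at the true residual. Apply Gordon's inequality to $A$, and set

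$$z_w=\sqrt{N_1}g_1+\sqrt\theta|w|g_1',\quad h^\circ=\sqrt{N_2}g_2+\sqrt\theta g_2',\quad \delta_0=|u-e-z_w|-\sqrt\theta\langle g_2',w\rangle.$$

Define the nonnegative Fenchel gap

$$G_T(w,h)=d^{-1}\sum_i\big[V(w_i)+\hat T(h_i)-w_ih_i\big],$$

and define $G_F(u,z)$ in the same way. The auxiliary maximum over $\lambda'$ equals $\delta_0+|\delta_0|$. The auxiliary objective is therefore

$$|\delta_0|+\big(|u-e-z_w|+|e|-|u-z_w|\big)+\big(|u-z_w|-\omega(Q)\big)+G_T(w,h^\circ)+(|w|^2-q_0)^2+o(1).\tag{11}$$

Moreover,

$$Q=|u-z_w|^2-2G_F(u,z_w)+o(1).$$

Here the law of large numbers for $\hat F(z_w)$ is uniform in $|w|$, by convexity in that scalar. Every term of (11) is thus at least $-o(1)$.

Along any sequence on which (11) is at most $o(1)$, each term tends to zero. In particular, $|w|^2\to q_0$, $|u-z_w|\to\rho$, and both gaps tend to zero. We may replace $z_w$ by the standard Gaussian vector $z^\circ=\sqrt{N_1}g_1+\sqrt{\theta q_0}\,g_1'$.

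Testing the Legendre transform at $h\pm\varepsilon$ gives

$$|w-T(h)|\le\frac{V(w)+\hat T(h)-wh}{\varepsilon}+T(h+\varepsilon)-T(h-\varepsilon).$$

The Gaussian expectation of the last difference tends to zero with $\varepsilon$. Hence $w-T(h^\circ)$ tends to zero in empirical $L^1$, and so does $u-F(z^\circ)$. The limits of $|w|$ and $|u-z^\circ|$ equal those of $|T(h^\circ)|$ and $|f(z^\circ)|$. Both convergences therefore hold in $|\cdot|$.

Now $\delta_0\to0$ gives $|u-e-z^\circ|\to\theta\rho$. Near-equality in the triangle inequality gives $|e-(1-\theta)f(z^\circ)|\to0$. All of (10) follows from the law of large numbers and the vanishing gaps.

The auxiliary minimum over the violating triples thus has a positive lower limit almost surely. Gordon's inequality proves the claim.

**e) Obtain an exact critical point.** In $L$, replace $|e|$ by

$$\frac{|e|^2}{2(1-\theta)\rho}+\frac{(1-\theta)\rho}2,$$

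and call the result $L_2$. Then $L_2\ge L$, and $L_2=L+o(1)$ when $|\lambda|\to1$. By (9) and (10), with probability at least $1/2-o(1)$, a minimizer of $L_2$ on $\mathcal D$ satisfies (10). None of the constraints defining $\mathcal D$ is active there.

The objective is a smooth function of $(w,u,\bar V,\bar\Psi)$, with positive partial derivatives in the last two arguments. Its first-order conditions give $h_i\in\partial V(w_i)$ and $z_\mu\in\partial\Psi(u_\mu)$ such that $\lambda=c_1(u-z)$ and

$$\big(u-(1-\theta)\rho\lambda-\sqrt\theta Aw,\ \ h+c_2w-\sqrt\theta A^\top\lambda\big)=\big(\sqrt{N_1}g_1,\sqrt{N_2}g_2\big).\tag{12}$$

The coefficients are

$$c_1=2\omega'(Q)\to1/\rho,\qquad c_2=-\theta c_1\Lambda'(N_1+\theta|w|^2)+4(|w|^2-q_0)\to\theta k_0.$$

By (10), $\langle z,\lambda\rangle\to k_0$. Pairing the first component of (12) with $\lambda$ gives $\sqrt\theta\langle\lambda,Aw\rangle\to\theta\rho+\theta q_0k_0$. Pairing the second with $w$ then gives $\langle h,w\rangle\to\rho$. All these vectors are bounded in $|\cdot|$ w.h.p.

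**f) Count the critical points.** Use the coordinates $x=w+h$ and $\tilde x=u+z$, so that $w=p(x)$ and $u=\tilde p(\tilde x)$. With $\lambda=c_1(u-z)$, the left side of (12) defines a map $\Theta_A(\tilde x,x)$. It is locally Lipschitz, because $\Psi\circ\tilde p$ is locally Lipschitz with derivative $z\tilde p'$ almost everywhere.

Let $\mathcal K_d$ be the set of $(\tilde x,x)$ with $|\tilde x|,|x|\le C$ on which $(w,u)$ is $\delta_d$-close and

$$\big(|w|^2,\ Q,\ |\lambda|,\ \langle z,\lambda\rangle,\ \langle h,w\rangle\big)\ \text{ is within }\delta_d\text{ of }\ (q_0,\rho^2,1,k_0,\rho).$$

Here $\delta_d\to0$ slowly. This set does not depend on $A,g_1,g_2$, and has volume at most $C^d$. Step e) and the area formula give

$$\frac12-o(1)\le\int_{\mathcal K_d}\mathbb E\big[\mathbf 1_{\|A\|\le C}\,\phi_*(\Theta_A)\,|\det D\Theta_A|\big]\,d\tilde x\,dx.\tag{13}$$

Lemma 3.2, with $\rho,k_0$ in place of $a,k$, gives uniformly on $\mathcal K_d$

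$$\mathbb E\phi_*(\Theta_A)=\phi_1(z)\,\phi_1(h)\,e^{-\theta\rho k_0d+o(d)}.\tag{14}$$

Take $P=\operatorname{diag}(p'(x_i))$ and $\tilde P=\operatorname{diag}(\tilde p'(\tilde x_\mu))$ in (6). On $\{\|A\|\le C\}$, the difference $D\Theta_A-J$ is the sum of a matrix of norm $o(1)$ and a bounded matrix of rank at most two. The latter comes from differentiating $c_1$ and $c_2$. The difference has nuclear norm $o(d)$, so

$$|\det D\Theta_A|\le\min\{C^d,\ e^{o(d)}\operatorname{Det}_\kappa J\}.$$

Apply Lemma 3.3 to both groups of coordinates. By (14) and the bound $C^d$, its exceptional sets contribute $o(1)$ to (13).

On the remaining set, Lemma 3.5 applies uniformly, since it applies along every sequence of points. Its exceptional event contributes at most $C^de^{-c_\kappa d^2}=o(1)$. By (14) and Lemma 3.3, the rest of the integral is at most

$$\exp\Big(d\big[-\theta\rho k_0+\Delta+\mathbb E\log(1+T')+\alpha\,\mathbb E\log(1+F')+C\kappa^2+o(1)\big]\Big).$$

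We have $\theta k=\theta k_0-t$ and $\theta k_0(\rho-a)=\alpha\beta\,\mathbb E[Zf]$. The bracket therefore equals $\Sigma(t)+C\kappa^2+o(1)$, which is negative for small $\kappa$ by Lemma 3.4. This contradicts (13). ∎

### 3.6. Proof of Theorem 2.2

**a) Existence of minimizers.** For $c=0$ or $0<c<r_\infty$, the function $r(w)-cw^2$ is lower semicontinuous and bounded below. Thus $\mathbb E[r(W)-cW^2]+cq$ is lower semicontinuous in the profile. Taking the supremum over $c$ shows that $\mathcal J$ is too.

On admissible sublevel sets with $q\in I$, both $q$ and $\mathbb EU^2$ are bounded. Taking limits of couplings, as in Lemma 3.1, shows that $m$ is continuous, $\rho$ is upper semicontinuous and $\tau$ is lower semicontinuous. These sets are therefore compact. A constant $W$ with $f=0$ has finite risk, so a minimizer exists.

**b) The replica equations.** The functional $\mathcal J$ is affine under mixtures. If a minimizer had $\tau<\rho$, we could mix in a small amount of a profile with $\mathcal J<\mathcal R_{\rm RS}$ and remain admissible. Hence every minimizer is critical.

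Suppose a minimizer has $\rho>0$, so that $\sigma>0$. Allow arbitrary couplings of $W$ with $(B,H)$ and of $U$ with $(S,Y,Z)$. The achievable finite vectors

$$v=(\mathcal J,\ \mathbb EU^2,\ \mathbb EUS,\ \mathbb EUZ,\ \mathbb EBW,\ \mathbb EHW,\ q),\qquad q\in I,$$

form a convex set. Near the minimizing vector $v^*$, the function

$$g(v)=\alpha\,\mathbb E(U-mS-\sigma Z)^2-(\mathbb EHW)^2$$

is smooth, and $g\le0$ implies admissibility. By mixing, no achievable vector has both $\mathcal J<\mathcal R_{\rm RS}$ and $\nabla g(v^*)\cdot(v-v^*)<0$.

By separation, $v^*$ minimizes a nontrivial nonnegative combination of these two linear functionals. The coefficient of $\mathcal J$ is positive, since the choice $U=mS+\sigma Z$ decreases the second functional. The other coefficient is positive, since $\mathcal R_{\rm RS}>\mathcal R_0$. Thus $v^*$ minimizes $\mathcal J+\nabla g(v^*)\cdot v/(2\chi)$ for some $\chi\in(0,\infty)$.

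Pointwise minimization over $U$ gives the first relation in (2). Put

$$\gamma=\frac\rho\chi,\qquad\eta_0=-\frac{\alpha\,\mathbb E[Zf]}{\chi\sigma},\qquad\hat m=\frac\alpha\chi\,\mathbb E[Sf]+m\eta_0.$$

The pair $(W,q)$ minimizes

$$\mathbb E[r(W)-(\hat mB+\gamma H)W]+r_\infty(q-\mathbb EW^2)+\eta_0q/2$$

subject to $q\in I$. Its infimum at fixed $q$ is finite and convex on $(0,\infty)$, so it has a subgradient at the optimal $q$. We can therefore drop the constraint $q\in I$ after replacing $\eta_0$ by some $\eta$, with $\eta=\eta_0$ if $q$ is interior to $I$. Pointwise minimization over $W$ completes (2).

**c) The lower bounds.** Suppose every profile with $q\in I$ and $\mathcal J\le R$ is forbidden. We claim that $\mathcal R_d^*\ge R+\varepsilon$ w.h.p., for some $\varepsilon>0$.

W.h.p., all feasible vectors of risk at most $R+1$ have $|w|,|u|\le C$. The profiles obeying the corresponding moment bounds, with $q\in I$ and $\mathcal J\le R$, form a compact set. Cover it by finitely many open balls that w.h.p. contain no empirical profile.

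By tightness and lower semicontinuity, any sequence of such vectors with risk at most $R+o(1)$ has all its limit profiles in that compact set, provided the empirical laws of the side information converge. Hence, for some $\varepsilon>0$, w.h.p. every feasible vector of risk at most $R+\varepsilon$ has its profile in the cover. This proves the claim.

By part 1 of Theorem 2.1, the claim applies to every $R<\mathcal R_{\rm RS}$. If all minimizers are unstable, part 3 of that theorem shows that it also applies to $R=\mathcal R_{\rm RS}$. This proves part 2 of Theorem 2.2.

**d) The upper bound.** Suppose a minimizer is stable. Part 2 of Theorem 2.1 gives vectors whose profiles converge to it, with $|u|^2\to\alpha\mathbb EU^2$. Rescale them so that $|w|^2=q$.

Under the additional assumptions, the average loss converges by uniform integrability. The average penalty converges because $r(w)-r_\infty w^2$ is continuous and $o(w^2)$. Their risk therefore tends to $\mathcal R_{\rm RS}$. Together with c), this proves part 3. ∎

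## 4. Examples

### 4.1. Sparse regression

**Corollary 4.1.** *Let $\ell(y,u)=(y-u)^2/2$, $I=[0,\infty)$ and*

$$r(w)=\lambda_1|w|^p+\lambda_2w^2/2,\qquad 0\le p<1,\quad\lambda_1,\lambda_2>0,$$

*where $|w|^0=\mathbf 1_{w\ne0}$. Suppose $\mathbb EY^2<\infty$ and $Y$ is not almost surely a multiple of $S$. For every $\alpha$, there is $\varepsilon>0$ such that $\mathcal R_d^*\ge\mathcal R_{\rm RS}+\varepsilon$ w.h.p.*

*Proof.* An admissible profile of zero risk would have $q=0$ and $Y=U=0$. Hence $\mathcal R_{\rm RS}>0=\mathcal R_0$.

Given $W$ and $q$, the smallest admissible loss is

$$\tfrac12\Big(\sqrt{\alpha(\mathbb EY^2-2m\,\mathbb E[YS]+q)}-\rho\Big)_+^2,$$

and the square root is positive. If $\rho=0$, replace $W$ by $W+\mathbf 1_{H>x}$, keeping $q-\mathbb EW^2$ fixed. This changes $m$, $q$ and the penalty by $O(\mathbb P(H>x))$, and makes $\rho=\phi(x)$. For large $x$ the risk decreases.

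Every minimizer is therefore an RS solution. For it, $f=\chi(Y-mS-\sigma Z)/(1+\chi)$, so $D(f)>0$. Existence of the minimizer $W$ in (2) forces $\lambda_2+\eta>0$. The map $f_{\rm in}$ then takes both signs, and its nonzero values are bounded away from zero. It has a jump, so $D(T)=\infty$. Apply Theorem 2.2. ∎

### 4.2. The zero-one loss

**Corollary 4.2.** *Let $Y\in\{\pm1\}$, and suppose both labels have conditional probability bounded below near $S=0$, as in the logistic model. Take $\ell(y,u)=\mathbf 1_{yu<0}$, $r=0$ and $I=\{1\}$. Whenever $\mathcal R_{\rm RS}>0$, there is $\varepsilon>0$ such that $\mathcal R_d^*\ge\mathcal R_{\rm RS}+\varepsilon$ w.h.p.*

*Proof.* Here $\mathcal R_0=0$. Consider a minimizer. If $\rho=0<\sigma$, replacing $W$ by $mB+\sigma H$ gives a non-critical minimizer, which is impossible.

If $\sigma=0$, then $m=\pm1$ and $U=mS$. Put $m'=m\sqrt{1-x^2}$ and take

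$$W=m'B+xH,\qquad U=(m'S+xZ)\,\mathbf 1_{|S|>x^{3/4}}.$$

This profile has $\rho=x$ and $\tau^2=O(x^{9/4})$, so it is admissible for small $x>0$. It lowers the error by at least $cx^{3/4}-O(x)$, again a contradiction.

Hence $\rho>0$, and $D(T)>0$. The proximal map of the loss jumps where $Y(mS+\sigma Z)=-\sqrt{2\chi}$, so $D(f)=\infty$. Apply Theorem 2.2. ∎

### 4.3. Projection pursuit

Call a law *feasible* if it is the weak limit in probability of the empirical law of $Xv$, for data-dependent Euclidean unit vectors $v$. Montanari and Zhou (2022) proved that the largest $W_2$ distance from a feasible law to $\mathcal N(0,1)$ is $\alpha^{-1/2}$.

**Corollary 4.3.** *Let $F$ be nondecreasing, with $\mathbb E(F(Z)-Z)^2=1/\alpha$. The law of $F(Z)$ is feasible if and only if $F$ is locally absolutely continuous and*

$$\mathbb E(F'(Z)-1)^2\le1/\alpha.$$

*Proof.* Use the reduced model without side information, with $\sigma=\tau=1$. Every weight law of second moment at most one has $\rho\le1$, with equality only for $T(H)=H$. For that map, the stated condition is (1). If it holds, the profile is attainable. Otherwise every weight law gives a forbidden profile, and a finite cover of this compact set of laws excludes feasibility. ∎

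## 5. Discussion and Future Work

### 5.1. Limits of the criterion

The gap in Theorem 2.2 comes from compactness. We neither estimate its size nor identify the true risk in the unstable regime. Theorem 2.1 also leaves profiles with $\tau<\rho$ undecided, which is why Theorem 2.2 assumes $\mathcal R_{\rm RS}>\mathcal R_0$. The iteration in Section 3.3 uses the teacher as side information, so it proves existence without giving a learning algorithm.

### 5.2. Other models

The proof uses an isotropic Gaussian design and a single fitted direction. Extending it to non-Gaussian designs would require a universality argument. Extending it to several hidden units would require matrix versions of the localization in step d) and of Lemma 3.4.

## 6. Conclusion

A profile on the boundary of Gordon's region is attainable exactly when it satisfies the replicon condition, with singular maps assigned infinite energy. This proves the predicted necessity of the condition for the generalized linear models of Section 2.1. Under the regularity assumptions of Theorem 2.2, it gives an exact test for the validity of their replica-symmetric formula.
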